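\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\tW}{\widetilde W}
\newcommand{\tS}{\widetilde S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{\textsc{Audited Trial and Error Learning for Random Games:\\
Exact Selection, Memory and Recovery Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

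\begin{document}
\maketitle

\begin{abstract}
Agents repeatedly play a game with random utilities, and each sees only its own utility.
The RITEL algorithm of Taupin, Leturc and Le Martret selects approximately efficient approximate equilibria, using synchronized periods and prior information on the game.
We give a finite-state rule with no common clock that plays an exactly efficient pure Nash equilibrium, when a pure equilibrium exists, with probability at least $1-\eps$.
We show that this can be done in every interdependent game, with no prior information and $m(\eps)$ states per agent, if and only if $m(\eps)/\log(1/\eps)\to\infty$.
When bounds on the size and the gaps of the game are known, the optimal number of states is $\Theta(\log(1/\eps))$, and the optimal time to recover from an arbitrary initial state is $\Theta(\eps^{-1}\log(1/\eps))$.
Each optimum is attained while losing one logarithmic factor on the other.
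Finally, with a decreasing perturbation, the error probability at round $t$ is $O(t^{-1}\log^2t)$.
\end{abstract}

\section{Introduction}

Agents who observe nothing but their own utilities can still coordinate on a good outcome.
Trial and error learning \cite{Young09,PY} spends most of its time at a pure Nash equilibrium of maximal welfare, provided that the game is interdependent and the utilities are deterministic.
Taupin, Leturc and Le Martret \cite{TLM} extended it to random utilities.
Their algorithm RITEL averages utilities over periods shared by all agents and rounds the averages to bins of width $\delta$.
Their main theorem says that, if an equilibrium exists, the stochastically stable profiles are $3\delta$-equilibria whose welfare is optimal up to an error of order $\delta$.
This becomes exact when $\delta$ is small enough for the game at hand, but the agents must be given such a $\delta$, as well as a bound on their number.
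The theorem bounds neither the error probability nor the convergence time.

We remove the shared periods and the prior information, and we determine what a given error probability costs in memory and in time.

\subsection{Problem Setup}

The agents form a set $I=\{1,\dots,n\}$, and agent $i$ has a finite action set $A_i$.
In round $t=0,1,\dots$ a profile $\ba(t)$ is played.
A vector of utilities in $[0,1]^n$ is then drawn, independently of the past, from a law that depends only on $\ba(t)$.
Its coordinates may be correlated.
We write $M_i(\ba)$ for the mean utility of agent $i$.
A deviation $x\in A_i$ is \emph{profitable} at $\ba$ if $M_i(x,a_{-i})>M_i(\ba)$, and an \emph{equilibrium} is a profile without profitable deviations.

\begin{definition}[Rule]
A \emph{rule} is a finite set of states, an action for each state, and a kernel that draws the next state given the current state and the agent's own utility.
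Agents randomize independently.
\end{definition}

A rule has no access to the round number, and every counter it uses is part of its state.
``Time $t$'' means the beginning of round $t$.

Some coupling between the agents is needed to learn equilibria in this way \cite{Bab}.
We use the usual one.

\begin{assumption}[Interdependence]
For every set $\emptyset\ne J\subsetneq I$ and every $a_{-J}$, some agent $i\notin J$ has a mean utility $M_i(\cdot,a_{-J})$ that is not constant in $a_J$.
\end{assumption}

The profiles we aim for are those that \cite{TLM} obtains in deterministic games.
Fix continuous functions $F$ on $[0,1]$ and $G$ on $\{(u,u'):0\le u\le u'\le1\}$, both with values in $[0,1]$.

\begin{definition}[Optimal Profiles]
Let
\[
\tW(\ba)=1-\sum_iF(M_i(\ba)),\qquad
\tS(\ba)=1-\min G\big(M_i(\ba),M_i(x,a_{-i})\big),
\]
where the minimum is over the agents $i$ and their profitable deviations $x$.
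If equilibria exist, $\cO$ is the set of equilibria that maximize $\tW$ among equilibria.
Otherwise $\cO$ is the set of profiles that maximize $\tW-\tS$.
\end{definition}

For $F(u)=1-u$, maximizing $\tW$ means maximizing the welfare $\sum_iM_i$.
The set $\cO$ may have several elements, and equilibria need not be strict.

\subsection{Paper Outline and Contributions}

Section~\ref{sec:framework} sorts the interdependent games into increasing classes, indexed by an integer $k$ that bounds their size and their inverse gaps.

Section~\ref{sec:atel} defines \emph{audited trial and error learning} (ATEL).
On each class, ATEL plays in $\cO$ with probability at least $1-\eps$ from any initial state (Theorem~\ref{thm:atel}).
It does so either with $O(\log\frac1\eps)$ states after $O(\frac1\eps\log^2\frac1\eps)$ rounds, or with $O(\log^2\frac1\eps)$ states after $O(\frac1\eps\log\frac1\eps)$ rounds.
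From a prescribed initial state, $O(\log^2\frac1\eps)$ rounds suffice.
None of these exponents depends on the game.

Section~\ref{sec:lower} shows that, for any number of agents, every agent needs $\Omega(\log\frac1\eps)$ states, and that recovery needs $\Omega(\frac1\eps\log\frac1\eps)$ rounds.
Together the two sections give our main result, Theorem~\ref{thm:main}: agents who know nothing about the game can reach error $\eps$ with $m(\eps)$ states exactly when $m(\eps)/\log\frac1\eps\to\infty$.

Section~\ref{sec:dynamic} lets $\eps$ decrease with time.
In \cite{TLM} this is done for deterministic games, with a polynomial rate whose exponent depends on the game, and random games are left open.
For ATEL in random games we obtain the rate $t^{-1}\log^2t$.

Several ingredients come from earlier work.
The inner layer of ATEL is a version of the content/discontent dynamics of \cite{PY,MYP}, with tests at random times as in \cite{FY}.
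Bistritz and Leshem \cite{BL} amplify such dynamics in multi-player bandits by counting how often each action is played, in phases set by a common clock.
Our registers are cumulative sum tests \cite{Page}, close to the saturating counters of Hellman and Cover \cite{HC,CH}.
The memory lower bound adapts their bound, through the tree formula as in \cite{LR}; see \cite{MP} for a related adversarial testing problem.
The time lower bound is a change of measure in the style of \cite{LaiR}.
The new part is the way the agents verify a candidate profile and then stop exploring together, with no clock, no messages, and possible ties in $\cO$.

Among other treatments of noise, \cite{RSL} selects the profile that is best under the most favorable disturbance, not in the mean.
The dynamics of \cite{KDS} select an optimal equilibrium with logarithmic regret, but use a broadcast bit, synchronized phases and a unique optimum.
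We know of no earlier matching bounds on memory or recovery time for our problem.

\section{Theoretical Framework}
\label{sec:framework}

\subsection{Separated Games and Potential}

\begin{definition}[Separation]
\label{def:sep}
Let $k\ge2$ be an integer. A game is \emph{$k$-separated} if $n\le k$, $|A_i|\le k$ for all $i$, and:
\begin{enumerate}[(a)]
\item for all $\emptyset\ne J\subsetneq I$ and $a_{-J}$, there are $i\notin J$ and $a_J,a'_J$ with $|M_i(a_J,a_{-J})-M_i(a'_J,a_{-J})|\ge1/k$;
\item every profitable deviation gains at least $1/k$;
\item if equilibria exist, $\tW$ is smaller by at least $1/k$ at equilibria outside $\cO$ than on $\cO$; otherwise $\tW-\tS$ is smaller by at least $1/k$ outside $\cO$ than on $\cO$.
\end{enumerate}
\end{definition}

By finiteness, every interdependent game is $k$-separated for all large $k$.
Fix $k$ and a $k$-separated game.
Let $\Gamma_i(\ba)$ be the minimum of $G(M_i(\ba),M_i(x,a_{-i}))$ over the profitable deviations $x$ of agent $i$, and $\Gamma_i(\ba)=k+2$ if there is none.
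Put $\Gamma=\min_i\Gamma_i$ and $\beta=1/(2k^2)$.
For a profile $\bb$, define
\[
\Phi(\ba)=\sum_iF(M_i(\ba))-\Gamma(\ba),\qquad
\Phi_\bb(\ba)=\Phi(\ba)+\beta\,\#\{i:a_i\ne b_i\}.
\]
The last term breaks ties in favor of $\bb$.
Call $\ba$ \emph{misleading for $\bb$} if $\bb\in\cO$ and $\ba\ne\bb$, or if $\bb\notin\cO$ and $\ba=\bb$.

\begin{lemma}
\label{lem:potential}
If $\ba$ is misleading for $\bb$, then $\Phi_\bb(\ba)\ge\min\Phi_\bb+\beta$.
\end{lemma}

\begin{proof}
At equilibria $\Phi=-\tW-k-1\le-2$, and elsewhere $\Phi=\tS-\tW\ge-1$.
So $\Phi$ is minimal on $\cO$ and larger by at least $1/k$ outside $\cO$.
If $\bb\in\cO$ and $\ba\ne\bb$, then $\Phi_\bb(\ba)\ge\Phi_\bb(\bb)+\beta$.
If $\bb\notin\cO$, any $\ba^\star\in\cO$ satisfies $\Phi_\bb(\ba^\star)\le\Phi(\bb)-1/k+k\beta\le\Phi_\bb(\bb)-\beta$.
\end{proof}

\subsection{Standard Tools}

We use three classical facts.
Let $\pi$ be a stationary law of a finite Markov chain $Y$.

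\emph{Kac's formula.}
If the set $\cD$ is reachable from every state and $\sigma^+=\min\{t\ge1:Y_t\in\cD\}$, then for every set $Z$,
\begin{equation}
\label{eq:kac}
\pi(Z)=\sum_{y\in\cD}\pi(y)\,\EE_y\#\{0\le t<\sigma^+:Y_t\in Z\}.
\end{equation}

\emph{Tree formula} (see \cite{Young93}).
If $Y$ is irreducible, $\pi(y)$ is proportional to the sum, over the spanning trees directed towards $y$, of the product of the transition probabilities of their edges.

\emph{Azuma--Hoeffding inequality.}
If $Z_1,\dots,Z_N\in[0,1]$ have conditional means at most $\mu$ given the past, then $\PP(\sum_jZ_j\ge N(\mu+x))\le e^{-2Nx^2}$ for $x>0$. The symmetric bound holds for the lower tail.

\section{Random Games -- ATEL}
\label{sec:atel}

\subsection{Definition of ATEL}

Each agent has a \emph{favorite} action $b_i$ and a \emph{mode}, awake or asleep.
Awake agents run a trial and error process of fixed size, biased towards their favorites.
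By Lemma~\ref{lem:potential}, this process should stay at $\bb$ most of the time if $\bb\in\cO$, and rarely otherwise.
Each agent audits how often it holds its favorite, and may fall asleep if the audit is good.
A sleeping agent plays its favorite, and wakes up when its utility shows that others are still moving.
Only the audit and the wake-up mechanism depend on $\eps$.

\subsubsection{Notations}

Set
\[
\alpha=\frac{\beta}{4(k+1)},\qquad B=6k,\qquad R=9k^2,\qquad \theta=\frac1{96k}.
\]
Choose $0<\delta\le1/(8k)$ such that $F$ and $G$ change by at most $\alpha$ when each argument moves by at most $3\delta$.
Propositions~\ref{prop:frozen} and~\ref{prop:audit} provide constants $\eta,\nu,c,p\in(0,1)$ and integers $\tau,K$, which depend only on $k,F,G$.
The remaining parameters are an integer $1\le d\le\log(1/\eps)$ and
\[
w=\Big\lceil\frac5c\log\frac1\eps\Big\rceil,\qquad L=2kw,\qquad \rho=\frac{p\,\eps}{48kL}.
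\]

\subsubsection{Algorithm}

\paragraph{Probes.}
Agent $i$ has a \emph{held action} $a_i$, equal to $b_i$ when it is asleep.
An awake agent is \emph{content} or \emph{discontent}.
Content agents and sleeping agents store a benchmark $\bar v\in\{0,\frac1\tau,\dots,1\}$.

An agent is either probing or idle.
When idle, it plays $a_i$ and ignores its utility.
At the end of each round it is \emph{called} with probability $\nu$, and if it is idle it then starts a probe.
In a probe, an awake agent plays each of its actions for $\tau$ rounds in turn, and a sleeping agent plays $b_i$ for $\tau$ rounds.
Each utility $u$ is replaced by a bit equal to $1$ with probability $u$.
The \emph{reading} $v(x)$ is the average of the $\tau$ bits obtained with action $x$.
At the end of the probe the agent sets $v=v(a_i)$ and, if awake,
\[
\gamma=\min\{G(v,v(x)):v(x)>v+2\delta\},
\]
with $\gamma=k+2$ if the set is empty.
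It then applies Table~\ref{tab:probe}.
To \emph{accept} is to become content with $\bar v=v$, keeping $a_i$.
To \emph{quit} is to become or remain discontent and draw a new $a_i$ uniformly.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Agent}&\textbf{Reading}&\textbf{Decision}\\
\midrule
discontent&any&accept with probability $\eta^{B+F(v)+\beta\one\{a_i\ne b_i\}}$, else quit\\
content&$|v-\bar v|>2\delta$&quit\\
content&$|v-\bar v|\le2\delta$&quit with probability $\eta^{R+\gamma}$, else change nothing\\
asleep&any&raise an \emph{alarm} if $|v-\bar v|>2\delta$; in all cases set $\bar v=v$\\
\bottomrule
\end{tabular}
\caption{ATEL policy at the end of a probe.}
\label{tab:probe}
\end{table}

\paragraph{Timer.}
Each agent has a counter in $\{1,\dots,d\}$, which \emph{ticks} with probability $\rho d$ in each round, whatever the mode.
At a tick, a counter larger than $1$ decreases by $1$, while a counter equal to $1$ \emph{rings} and is redrawn uniformly.
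For $d=1$ the timer simply rings with probability $\rho$ in each round.

\paragraph{Register.}
Each agent has an integer register $r$, which lies in $[0,2L]$ when it is awake and in $[0,w]$ when it is asleep.
In every round it tosses a \emph{redraw coin} and a \emph{sleep coin}, each with success probability $1/L$.
As the last step of the round it applies Table~\ref{tab:register}.
When it changes mode, it abandons any probe and sets $r=0$ and $a_i=b_i$.
It becomes discontent on waking, and sets $\bar v=0$ on falling asleep.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Mode}&\textbf{Successive steps}\\
\midrule
awake&1. $r\gets\min(r+1,2L)$ if the action held in this round was $b_i$, else $r\gets\max(r-16k,0)$.\\
&2. If the redraw coin succeeds, draw a new $b_i$ uniformly and set $r=0$.\\
&3. Otherwise, if the sleep coin succeeds and $r\ge L$, fall asleep.\\
\midrule
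asleep&1. $r\gets\max(r-1,0)+K\one\{\text{alarm in this round}\}$.\\
&2. If $r>w$ or the timer rings, wake up.\\
\bottomrule
\end{tabular}
\caption{ATEL policy at the end of every round.}
\label{tab:register}
\end{table}

Apart from the register and the timer, the state ranges over a set whose size depends only on $k,F,G$.
So ATEL has $O(d\log\frac1\eps)$ states.
The start is called \emph{fresh} if all agents are awake with $r=0$.

\subsection{Theoretical Analysis of ATEL}

Throughout this section the game is $k$-separated.
The \emph{configuration} is the list of modes and favorites.
The \emph{frozen process} is obtained by skipping Table~\ref{tab:register}, so that the configuration never changes.
It does not depend on $\eps$.
Its probes and held actions coincide with those of ATEL until the configuration of ATEL first changes.

\begin{proposition}
\label{prop:frozen}
There are $\eta,\tau,\nu,K,c,\ell_0$, depending only on $k,F,G$, with the following property.
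Run the frozen process for $\ell\ge\ell_0$ rounds from any state.
Then, with probability at least $1-e^{-c\ell}$:
\begin{enumerate}[(i)]
\item if all agents are awake, the held profile is misleading for $\bb$ in at most $\theta\ell$ rounds;
\item if some but not all agents are asleep, some sleeping agent raises more than $2\ell/K$ alarms;
\item if all agents are asleep, each raises at most $\ell/(2K)$ alarms.
\end{enumerate}
\end{proposition}

A state in which all agents are asleep is \emph{stuck} if $\bb\notin\cO$.
It is \emph{calm} if $\bb\in\cO$ and all registers are at most $w/2$.
In a calm state the profile played is $\bb\in\cO$.
The next result says that ATEL reaches calm states quickly and almost never becomes stuck.

\begin{proposition}
\label{prop:audit}
There is $p>0$, depending only on $k,F,G$, such that the following holds for small $\eps$, conditionally on the trajectories of all timers.
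\begin{enumerate}[(i)]
\item With probability at least $1-t\eps^5$, the process does not pass from a state with an awake agent to a stuck state at any time in $[2L,t]$.
For a fresh start, the same holds on $[1,t]$.
\item Suppose no timer rings in the first $6L$ rounds.
If the initial state is not stuck, the state at time $6L$ is calm with probability at least $p$.
If the initial state is calm, this probability is at least $1-6L\eps^5$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:frozen} and~\ref{prop:audit} are proved in Appendices~\ref{app:frozen} and~\ref{app:audit}.
Appendix~\ref{app:end} combines them into the following statement.

\begin{theorem}[ATEL convergence]
\label{thm:atel}
For every $k\ge2$ there are $C_k\ge1$ and $\eps_k>0$, depending also on $F$ and $G$, such that the following holds for $\eps\le\eps_k$ and $1\le d\le\log(1/\eps)$.
ATEL has at most $C_kd\log(1/\eps)$ states, and in every $k$-separated game:
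\begin{enumerate}[(i)]
\item From any initial state, the state at time $t$ is calm with probability at least $1-\eps$, so that
\[
\PP(\ba(t)\in\cO)\ge1-\eps,\qquad\text{for all }t\ge\frac{C_k\log^2(1/\eps)}{d\,\eps}.
\]
\item If $d=1$ and the start is fresh, the same holds for all $t\ge C_k\log^2(1/\eps)$.
\item If $d=1$ and the initial state is calm, then $\PP(\ba(t)\notin\cO)\le C_k\eps$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The choice $d=1$ minimizes memory, and $d=\lfloor\log(1/\eps)\rfloor$ minimizes recovery time.
We show next that both minima are of optimal order.

\section{Lower Bounds}
\label{sec:lower}

Fix $n\ge1$ and $0<\Delta\le1/4$, and put $\lambda=(1+2\Delta)/(1-2\Delta)$.
In the games $\cG_+$ and $\cG_-$, each agent has actions $\{0,1\}$, and all agents receive the same Bernoulli utility, with mean
\[
\frac12\pm\frac\Delta n\sum_ja_j .
\]
The unique equilibrium is $(1,\dots,1)$ in $\cG_+$ and $(0,\dots,0)$ in $\cG_-$.
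It is therefore the only element of $\cO$.
Both games are $k$-separated for $k\ge n/\Delta$.

\begin{theorem}
\label{thm:lower}
Let $\eps<1/2$. Give each agent a rule, used in both $\cG_+$ and $\cG_-$.
\begin{enumerate}[(i)]
\item If $\limsup_t\PP(\ba(t)\notin\cO)\le\eps$ in both games from every initial state, then every agent has at least
\[
1+\frac{1}{2\log\lambda}\log\frac{1-\eps}\eps\quad\text{states.}
\]
\item If $\PP(\ba(t)\notin\cO)\le\eps$ for all $t\ge T$, in both games and from every initial state, then
\[
T\ge\frac{1-2\eps}{2\Delta\log\lambda}\cdot\frac1\eps\log\frac{1-\eps}\eps ,
\]
whatever the number of states.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i).}
Fix an agent with $m$ states, and let $\kappa_u$ be its kernel after utility $u\in\{0,1\}$.
Start it in a closed communicating class of $(\kappa_0+\kappa_1)/2$.
In each game, take a limit point of the time averages of the joint law of its state and its utility.
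Let $\pi^\pm$ be the marginal law of the state, and let $s^\pm_x$ be the conditional probability of utility $1$ given state $x$, with $s_x^\pm=1/2$ if $\pi^\pm(x)=0$.
Whatever the other agents do, $s^\pm_x\in[\frac12-\Delta,\frac12+\Delta]$.
Moreover $\pi^\pm$ is stationary for
\[
P^\pm(x,y)=s_x^\pm\kappa_1(x,y)+(1-s_x^\pm)\kappa_0(x,y).
\]
Both kernels are irreducible on the chosen class, and their entries agree within a factor $\lambda$.
A spanning tree of the class has at most $m-1$ edges, so the tree formula gives $\pi^+\le\lambda^{2(m-1)}\pi^-$.
The states that play action $1$ have mass at least $1-\eps$ under $\pi^+$ and at most $\eps$ under $\pi^-$.
Hence $1-\eps\le\lambda^{2(m-1)}\eps$.

\medskip\noindent\textbf{(ii).}
Run $\cG_-$ for $T$ rounds, and use the resulting law of the joint state as initial law in both games.
In $\cG_-$ we then have $\PP(\ba(t)\ne(0,\dots,0))\le\eps$ for every $t\ge0$.
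The two games have the same utility law at $(0,\dots,0)$.
At any other profile, the Kullback--Leibler divergence between their utility laws is at most $2\Delta\log\lambda$.
By the chain rule, the divergence of the $\cG_-$ trajectory from the $\cG_+$ trajectory up to time $T$ is at most $2T\eps\Delta\log\lambda$.
The event $\ba(T)=(0,\dots,0)$ has probability at least $1-\eps$ in $\cG_-$ and at most $\eps$ in $\cG_+$.
By data processing, the same divergence is at least $(1-2\eps)\log\frac{1-\eps}\eps$.
\end{proof}

For $k\ge4$, taking $\Delta=1/4$ and any $n\le k/4$ shows that the two bounds announced after Theorem~\ref{thm:atel} are optimal in their dependence on $\eps$.
Letting $\Delta\to0$ gives the exact price of knowing nothing about the game.

\begin{theorem}[Exact selection without prior information]
\label{thm:main}
For a function $m:(0,1)\to\mathbb N$, the following are equivalent.
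\begin{enumerate}[(a)]
\item $m(\eps)/\log(1/\eps)\to\infty$ as $\eps\to0$.
\item There are rules, depending only on $\eps$ and on the agent's own action set, with the following property.
In every interdependent game, for all sufficiently small $\eps$, each agent has at most $m(\eps)$ states and
\[
\limsup_{t\to\infty}\PP(\ba(t)\notin\cO)\le\eps\quad\text{from every initial state.}
\]
\end{enumerate}
Under (a), the rules can be chosen so that $\PP(\ba(t)\notin\cO)\le\eps$ for all $t\ge m(\eps)\,\eps^{-1}\log(1/\eps)$.
\end{theorem}

\begin{proof}
Assume (a).
Let $k(\eps)$ be the largest $k\in[2,1/\eps]$ with $\eps\le\eps_k$ and $C_k\log(1/\eps)\le m(\eps)$, and use ATEL with $k=k(\eps)$ and $d=1$.
If there is no such $k$, use any rule.
Every fixed $k$ meets these conditions for small $\eps$, so $k(\eps)\to\infty$.
A given interdependent game is thus $k(\eps)$-separated for small $\eps$.
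Theorem~\ref{thm:atel}(i) gives (b) and the time bound.

Assume (b).
Theorem~\ref{thm:lower}(i) gives $\liminf_{\eps\to0}m(\eps)/\log(1/\eps)\ge1/(2\log\lambda)$ for every $\Delta$.
The right-hand side tends to infinity as $\Delta\to0$.
\end{proof}

In particular, in every interdependent game, all stochastically stable states of this one family of rules play profiles of $\cO$.

\section{Dynamic Perturbation}
\label{sec:dynamic}

In this section only, the agents know the round number.
Fix $k$, take $d=1$, and let $e_j=C_kj^22^{-j}$.
Choose $j_0\ge3$ with $e_{j_0}\le\eps_k$.
The agents use $\eps=e_{j_0}$ before time $2^{j_0}$, and $\eps=e_j$ during $[2^j,2^{j+1})$ for $j\ge j_0$.
They keep their states when $\eps$ changes.

\begin{corollary}
In every $k$-separated game, from any initial state, $\PP(\ba(t)\notin\cO)=O(t^{-1}\log^2t)$.
The implied constant depends only on $k,F,G$.
\end{corollary}

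\begin{proof}
As $j$ grows, $w$ and $L$ do not decrease.
So a valid state remains valid and a calm state remains calm.
Since $\log(1/e_j)\le j$, the length $2^j$ of the $j$-th interval is at least $C_k\log^2(1/e_j)/e_j$.
By Theorem~\ref{thm:atel}(i), the state at time $2^{j+1}$ is calm with probability at least $1-e_j$.
By Theorem~\ref{thm:atel}(iii), the error probability at each time of $[2^{j+1},2^{j+2})$ is at most $e_j+C_ke_{j+1}$.
\end{proof}

\section{Conclusion}

In random interdependent games, the profiles that trial and error learning selects in the mean game can be selected exactly, with no common clock and no prior information.
We have characterized the memory this requires.
When the separation is known, we have also found the optimal order of the recovery time.

Some limits should be stated.
We match the two lower bounds with different values of $d$, and we do not know whether a single rule can match both.
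The constants $C_k$ are very large, so the results concern the dependence on $\eps$ and make no claim of practical speed.
Unlike RITEL, our rule requires $F$ and $G$ to be continuous, although not monotone, and it has no absorbing state even when all agents receive utility $1$.

\appendix

\section{Proof of ATEL convergence}

We first study an idealized version of the frozen process, and transfer the estimates to the frozen process itself.
We then analyze the registers, and finally the timers.

\subsection{The Ideal Chain}
\label{app:ideal}

Fix a configuration, and assume $\tau\ge1/\delta$ and $\eta\le1/2$.
A reading is \emph{accurate} if it is within $\delta$ of the mean utility of the probed action against the actions held by the others.

The \emph{ideal chain} $Y$ acts on held actions, moods and benchmarks.
At each step, one uniformly chosen agent performs a complete probe while the others play their held actions, and then applies Table~\ref{tab:probe}.
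Any inaccurate reading is first replaced by a nearest multiple of $1/\tau$ to the true mean.
All readings are thus accurate.
By Definition~\ref{def:sep}(b) and $\delta\le1/(8k)$, the actions with $v(x)>v+2\delta$ are exactly the profitable deviations.
Hence at the held profile $\ba$,
\begin{equation}
\label{eq:gamma}
|\gamma-\Gamma_i(\ba)|\le\alpha\qquad\text{and}\qquad\gamma\le k+2 .
\end{equation}

In any state, the probability that a given awake agent is chosen, quits, and draws a given action is at least $\eta^{R+k+2}/k^2$.
If the agent is discontent, it is at least $1/(2k^2)$.
Put
\[
p_0=\big(\eta^{R+k+2}/k^2\big)^k .
\]

For the rest of this subsection all agents are awake.
Let $\cD$ be the set of states where all are discontent.
Let $\ba^\star$ minimize $\Phi_\bb$, let $\phi=\Phi_\bb(\ba^\star)$, and let $o$ be the state of $\cD$ with held profile $\ba^\star$.
From any state, $Y_n=o$ with probability at least $p_0$.
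So there is a unique stationary law $\pi$, and $Y_j$ is within $(1-p_0)^{\lfloor j/n\rfloor}$ of $\pi$ in total variation.
For every set $Z$ and integer $H$, it follows that
\begin{equation}
\label{eq:doeblin}
\sum_{j<H}\PP(Y_j\in Z)\le H\pi(Z)+k/p_0 .
\end{equation}

\begin{lemma}
\label{lem:ideal}
For $\eta$ small in terms of $k$, the $\pi$-probability that the held profile is misleading for $\bb$ is at most $C\eta^{\beta/2}$.
Here and in the proof, $C$ denotes constants that depend only on $k$.
\end{lemma}

\begin{proof}
Write $E_i(\ba)=B+F(M_i(\ba))+\beta\one\{a_i\ne b_i\}$, so that
\begin{equation}
\label{eq:exponent}
\sum_iE_i(\ba)-R-\Gamma(\ba)=nB-R+\Phi_\bb(\ba).
\end{equation}
Call a state with held profile $\ba$ \emph{settled} if all agents are content and $|\bar v_i-M_i(\ba)|\le3\delta$ for all $i$.

\medskip\noindent\textbf{Unsettled states.}
From an unsettled state, $\cD$ is reached within $k^2$ steps with probability at least $(2k^2)^{-k^2}$.
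Indeed, if all agents are content, one of them has a benchmark more than $3\delta$ from its mean, and it quits when chosen.
Suppose next that the discontent agents form a set $\emptyset\ne J\subsetneq I$.
By Definition~\ref{def:sep}(a), there are $i\notin J$ and $a'_J$ with $|M_i(a'_J,a_{-J})-\bar v_i|\ge1/(2k)\ge4\delta$.
Let the members of $J$ quit in turn and draw $a'_J$, and then let $i$ be chosen.
It quits, so $J$ has grown within $n$ steps.
Repeating this proves the claim.

Let $\sigma$ be the first time $t\ge1$ at which $Y_t$ is settled or in $\cD$.
Then $\EE_y\sigma\le C$ for every unsettled $y$.
Consequently:
\begin{quote}
$(*)$ From an unsettled state, an event whose conditional probability is at most $x$ at each step occurs by step $\sigma$ with probability at most $Cx$.
\end{quote}

\noindent\textbf{Upper bound on an excursion.}
Start in $\cD$ and stop at the return time $\sigma^+$.
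For $Y_\sigma$ to be settled with profile $\ba$, each agent $i$ must accept by step $\sigma$ while holding $a_i$ and reading a value within $3\delta$ of $M_i(\ba)$.
Such an acceptance has probability at most $\eta^{E_i(\ba)-\alpha}$ at each step.
Sum over the $n!$ orders in which the agents first do so, and apply $(*)$ and the strong Markov property $n$ times.
This gives
\[
\PP(Y_\sigma\text{ is settled with profile }\ba)\le C\eta^{\sum_iE_i(\ba)-n\alpha}.
\]
Every acceptance has probability at most $\eta^B$, so the same argument gives $\PP(Y_\sigma\text{ is settled})\le C\eta^{nB}$.

A settled state does not change until some agent quits.
By \eqref{eq:gamma}, applied to an agent with $\Gamma_i(\ba)=\Gamma(\ba)$, a stay there has mean length at most $k\eta^{-R-\Gamma(\ba)-\alpha}$, and also at most $k\eta^{-R-k-2}$.
After a stay, some agent is discontent.
Settling again before reaching $\cD$ requires an acceptance, so by $(*)$ it has probability at most $C\eta^B\le1/2$.
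The expected number of stays after the first is therefore at most $C\eta^{(n+1)B}$.
The expected time spent in unsettled states is at most $C$.
By \eqref{eq:kac} and \eqref{eq:exponent},
\begin{equation}
\label{eq:upper}
\pi(\text{held profile }\ba)\le C\pi(\cD)\Big(1+\eta^{nB-R+\Phi_\bb(\ba)-(n+1)\alpha}+\eta^{(n+1)B-R-k-2}\Big).
\end{equation}

\noindent\textbf{Lower bound on an excursion.}
From $o$, the agents are chosen in the order $1,\dots,n$ and all accept with probability at least $k^{-k}\eta^{\sum_iE_i(\ba^\star)+n\alpha}$.
Their benchmarks are then accurate, so no later reading differs from them by more than $2\delta$.
By \eqref{eq:gamma}, the ensuing stay has mean length at least $\eta^{-R-\Gamma(\ba^\star)+\alpha}$.
Thus $\EE_o\sigma^+\ge k^{-k}\eta^{nB-R+\phi+(n+1)\alpha}$.

Now \eqref{eq:kac} gives $\pi(o)\EE_o\sigma^+\le1$.
Also $\pi(o)\ge(2k^2)^{-k}\pi(\cD)$, since from any state of $\cD$ the agents can quit in turn and draw $\ba^\star$.
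Hence $\pi(\cD)\le C\eta^{-(nB-R+\phi+(n+1)\alpha)}$.

\medskip\noindent\textbf{Conclusion.}
We have $(n+1)\alpha\le\beta/4$ and $\phi+(n+1)\alpha\le k+1$.
Inserting the bound on $\pi(\cD)$ in \eqref{eq:upper} gives
\[
\pi(\text{held profile }\ba)\le C\Big(\eta^{R-kB-k-1}+\eta^{\Phi_\bb(\ba)-\phi-\beta/2}+\eta^{B-2k-3}\Big).
\]
The first and last exponents are at least $1$.
If $\ba$ is misleading, the middle one is at least $\beta/2$ by Lemma~\ref{lem:potential}.
Summing over at most $k^k$ profiles ends the proof.
\end{proof}

\subsection{The Frozen Process}
\label{app:frozen}

We prove Proposition~\ref{prop:frozen}.
Fix $\eta$ so that the probability in Lemma~\ref{lem:ideal} is at most $\theta/16$.
This also fixes $p_0$.
Let $H\ge16k$ be an integer, and set
\[
Q=k\tau,\qquad \xi=2e^{-2\tau\delta^2},\qquad q=1-(1-\nu)^n,\qquad h=\lfloor H/(2q)\rfloor .
\]
A probe lasts at most $Q$ rounds, and an undisturbed reading is inaccurate with probability at most $\xi$.
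The probability that a round contains a call is $q\in[\nu,k\nu]$, and $H/4\le hq\le H/2$.

Call a block of $h$ rounds \emph{clean} if:
\begin{itemize}
\item there is no call in its first or last $Q$ rounds, and any two calls are more than $Q$ rounds apart;
\item the number of rounds with a call is at least $2k$ and less than $H$;
\item the probes started by these calls have only accurate readings.
\end{itemize}
We use a union bound for the first and third conditions, and Chebyshev's inequality for the second.
From any state, a block fails to be clean with probability at most
\[
\zeta=3k^2H(Q+1)\nu+34/H+kH\xi .
\]
Choose $H$ large, then $\tau\ge1/\delta$ large, then $\nu$ small, so that
\begin{equation}
\label{eq:choice}
4k\nu Q+\frac{4k}{p_0H}+\zeta\le\frac\theta4,\qquad
\zeta\le\frac{p_0^2}2,\qquad
\frac{256\,e^2H\xi}{p_0^2}\le1 .
\end{equation}
Finally let $K=\lceil16H/(p_0^2\nu)\rceil$.
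None of these choices depends on the game, and $h\le H/(2\nu)$.

\paragraph{Coupling.}
Consider a block, and let $Y_0$ be the state obtained by completing the pending probes with no new call.
In each round with a call, select one of the called agents uniformly.
By symmetry, the selected agents are independent and uniform, and independent of the set of rounds with a call.
For the $j$-th such round, draw in advance the bits that an undisturbed probe would produce for each agent and profile, and the random choices of Table~\ref{tab:probe}.
These data drive a copy $Y$ of the ideal chain that is independent of the rounds with a call.
Idle agents ignore their utilities, so the same data can drive the frozen process as long as probes do not overlap.
On a clean block, the state after the $j$-th new probe is then $Y_j$.

\medskip\noindent\textbf{(i).}
In a clean block, leave out the first $Q$ rounds and the $Q$ rounds after each call, at most $HQ$ rounds in all.
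In every other round the held profile is that of $Y_j$, where $j<H$ is the number of calls so far.
The gaps between rounds with a call have mean $1/q$ and are independent of $Y$.
By \eqref{eq:doeblin}, the expected number of misleading rounds in a block is at most
\[
HQ+\frac1q\Big(\frac{H\theta}{16}+\frac k{p_0}\Big)+h\zeta .
\]
Since $h\ge H/(4q)$, this is at most $\theta h/2$ by \eqref{eq:choice}.
The bound holds from any state.
Apply the Azuma--Hoeffding inequality to $\lfloor\ell/h\rfloor$ consecutive blocks.
Except with probability $\exp(-\theta^2\lfloor\ell/h\rfloor/8)$, there are at most $3\theta\ell/4+h$ misleading rounds.
This is at most $\theta\ell$ for large $\ell$.

\medskip\noindent\textbf{(ii).}
Let $J$ be the set of awake agents.
Take $i\notin J$ and $a_J,a'_J$ from Definition~\ref{def:sep}(a), applied to $b_{-J}$.
In the ideal chain, let the members of $J$ quit and draw $a_J$, let $i$ be chosen, let the members of $J$ quit and draw $a'_J$, and let $i$ be chosen again.
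This takes at most $2k$ steps and has probability at least $p_0^2$.
The two readings of $i$ differ by at least $1/k-2\delta>2\delta$, so $i$ raises an alarm.

Hence each block contains an alarm of $i$ with conditional probability at least $p_0^2-\zeta\ge p_0^2/2$.
By the Azuma--Hoeffding inequality, except with probability $\exp(-p_0^4\lfloor\ell/h\rfloor/8)$, the number of alarms of $i$ is at least
\[
\frac{p_0^2}4\Big\lfloor\frac\ell h\Big\rfloor\ge\frac{p_0^2\nu\ell}{4H}\ge\frac{4\ell}K\qquad(\ell\ge h).
\]

\noindent\textbf{(iii).}
The profile played is constant, so no reading is disturbed.
Fix an agent and leave aside its first two completed probes.
An alarm then requires the current or the previous reading to be inaccurate, and both come from probes started within the $\ell$ rounds.
For $\ell\ge8K$, more than $\ell/(2K)$ alarms thus require $j=\lceil\ell/(8K)\rceil$ inaccurate readings.
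The probes of one agent do not overlap, so a union bound over their starting rounds bounds the probability by
\[
\binom\ell j(\nu\xi)^j\le(8eK\nu\xi)^j\le e^{-j}.
\]
The last step uses $K\nu\le32H/p_0^2$ and \eqref{eq:choice}.
A union bound over the agents concludes.

All three bounds are at most $e^{-c\ell}$ for $\ell\ge\ell_0$, with $c\in(0,1)$ and $\ell_0$ depending only on $k,F,G$. \qed

\subsection{Audits and Wake-Ups}
\label{app:audit}

We prove Proposition~\ref{prop:audit}.
Take $\eps$ small enough that $w\ge\max(\ell_0,16K)$.
The timers are autonomous and independent of all other randomness, and we condition on them throughout.
A \emph{fault at time $s$} is one of the following events.
\begin{enumerate}[(F1)]
\item All agents are awake with constant favorites at times $s,\dots,s+L/2-1$, and the held profile is misleading in more than $\theta L/2$ of these rounds.
\item Some but not all agents are asleep, and the configuration is the same at times $s,\dots,s+w$.
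\item For some $u\le w$, all agents are asleep at times $s,\dots,s+u-1$, and one of them raises more than $w/(2K)$ alarms in these rounds.
\end{enumerate}
Under (F2) nobody wakes up.
A sleeping agent with $N$ alarms in these $w$ rounds then has $KN-w\le w$, that is $N\le2w/K$.
So each kind of fault forces the corresponding statement of Proposition~\ref{prop:frozen} to fail for the frozen process started at time $s$.
Only one kind is possible from a given state.
A fault at time $s$ therefore has conditional probability at most $e^{-cw}\le\eps^5$.

The next three lemmas are deterministic consequences of the absence of faults.

\begin{lemma}
\label{lem:rest}
Suppose that all agents are asleep at time $s$, that $t\ge s+w$, and that there is no fault and no ring in $[s,t)$.
Then either some agent is awake at a time in $(s,s+w]$, or all agents sleep until time $t$ and all registers are at most $w/2$ throughout $[s+w,t]$.
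If all registers are at most $w/2$ at time $s$, the second alternative holds.
\end{lemma}

\begin{proof}
Suppose all agents are asleep during $u\le w$ consecutive rounds, and a register starts these rounds at $r\le w$.
Since (F3) does not occur, the value computed in the last of them is at most $\max(r-u,0)+w/2$.
For $u=w$ this is $w/2$.
So once all have slept for $w$ rounds, induction on time shows that registers stay at most $w/2$ and nobody wakes up.
If $r\le w/2$, the bound is at most $w$ for every $u$, so nobody wakes up in the first $w$ rounds either.
\end{proof}

\begin{lemma}
\label{lem:sound}
Suppose that all agents are asleep at time $t$ but not at time $t-1$, and that there is no fault in $[0,t)$.
If $t\ge2L$ or the start is fresh, then the favorites at time $t$ form a profile $\bb\in\cO$.
\end{lemma}

\begin{proof}
Let $t_i$ be the first time from which agent $i$ is asleep until $t$, so that $\max_it_i=t$.
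Consider an agent with $t_i>t-L/2$.
Then $t_i\ge L$: this is clear if $t\ge2L$, and from a fresh start a register needs $L$ rounds to reach $L$.

The register of this agent was at least $L$ when it fell asleep.
An awake register grows by at most $1$ per round, so it was not reset or truncated to $0$ at any time in $(t_i-L,t_i)$.
The agent was therefore awake, with favorite $b_i$, at all times $t_i-L,\dots,t_i-1$.
If it held another action in $N$ of these $L$ rounds, then $L\le2L+L-16kN$, so $N\le L/(8k)$.

Suppose that some other agent has $t_j\le t-L/2$.
Then at each of the $kw$ times $t-L/2,\dots,t-1$, some but not all agents are asleep.
By the previous paragraph, the configuration changes in this interval only when an agent falls asleep, and this happens at most $n-2$ times.
So it is constant at $w+1$ consecutive times, which is a fault (F2).

Hence $t_i>t-L/2$ for all $i$.
All agents are then awake with favorites $\bb$ at times $t-L,\dots,t-L/2-1$.
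The held profile differs from $\bb$ in at most $nL/(8k)\le L/8$ of these rounds, so it equals $\bb$ in at least $3L/8>\theta L/2$ of them.
If $\bb\notin\cO$, this is a fault (F1).
\end{proof}

Fix $\ba^\star\in\cO$ and let $u=\lfloor w/(16K)\rfloor$.
Say that the coins are \emph{favorable} if, for each agent $i$ and within the first $6L$ rounds:
\begin{itemize}
\item the redraw coin succeeds exactly once, in $[L,2L)$, and the accompanying draw is $a_i^\star$;
\item the sleep coin succeeds exactly once, in $[5L,5L+u)$.
\end{itemize}
Here coins and draws are generated in every round, whether they are used or not.
Since $u/L\ge1/(64kK)$ and $(1-1/L)^{12L}\ge4^{-12}$, the coins are favorable with probability at least $2p$, where
\[
p=\frac12\Big(\frac{4^{-12}}{64k^2K}\Big)^k .
\]

\begin{lemma}
\label{lem:live}
Suppose that the initial state is not stuck, that the coins are favorable, and that there is no fault and no ring in $[0,6L)$.
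Then the state at time $6L$ is calm.
\end{lemma}

\begin{proof}
If all agents are asleep throughout $[0,w]$, this follows from Lemma~\ref{lem:rest}.
Otherwise some agent is awake by time $w$.
Before time $L$ no coin succeeds, so the configuration changes only when an agent wakes up.
Since (F2) does not occur, all agents are awake by time $nw\le L$.
They stay awake until time $5L$, and their favorites are $\ba^\star$ from time $2L$ on.

Split $[2L,5L)$ into six intervals of length $L/2$.
Since (F1) does not occur, the held profile differs from $\ba^\star$ in at most $3\theta L$ of these rounds.
After $N_1$ rounds holding the favorite and $N_0$ rounds not holding it, in any order, a register is at least $\min(2L,N_1)-16kN_0$.
So at time $5L$ all registers are at least $2L-48k\theta L=3L/2$.

In the next $u$ rounds an awake register loses at most $16ku\le L/2$.
Each agent therefore falls asleep when its sleep coin succeeds.
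In the same rounds a sleeping register reaches at most $Ku\le w/2$, so nobody wakes up.
The state at time $5L+u$ is calm.
Since $u+w\le L$, Lemma~\ref{lem:rest} shows that the state at time $6L$ is calm too.
\end{proof}

Part (i) of Proposition~\ref{prop:audit} follows from Lemma~\ref{lem:sound} and a union bound over faults.
For part (ii), Lemma~\ref{lem:live} gives probability at least $2p-6L\eps^5\ge p$, and Lemma~\ref{lem:rest} covers a calm initial state. \qed

\subsection{Convergence in Terms of Action Profiles}
\label{app:end}

We prove Theorem~\ref{thm:atel}, taking $\eps$ small in terms of $k,F,G$.
Let
\[
T=\Big\lceil\frac{100\log(1/\eps)}{\rho d}\Big\rceil=O\Big(\frac{\log^2(1/\eps)}{d\,\eps}\Big).
\]
Then $100/\rho\le T\le\eps^{-2}$, and in particular $2L\le T/4$.

\begin{lemma}
\label{lem:timer}
From any initial value, a given timer rings during $[2L,T/2)$ with probability at least $1-\eps^3$.
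It rings in any given round $t\ge T/2$ with probability at most $4\rho$.
\end{lemma}

\begin{proof}
The number of ticks in $[2L,T/2)$ is binomial with mean at least $24\log(1/\eps)$.
By the Chernoff bound it is at least $d$, except with probability $\eps^3$.
Any $d$ consecutive ticks contain a ring, which proves the first claim.

Counted in ticks, the gaps between rings are independent and uniform on $\{1,\dots,d\}$.
So $d$ consecutive ticks contain more than $j$ rings with probability at most $\binom{d-1}jd^{-j}\le1/j!$.
They thus contain at most $e$ rings on average.
After $N\ge d$ ticks, the counter equals $1$ exactly when, for some $s\in\{1,\dots,d\}$, tick $N-s+1$ was a ring at which the value $s$ was drawn.
This has probability at most $e/d$.
The tick times are independent of the draws.
The timer therefore rings in round $t\ge T/2$ with probability at most $\rho d(e/d+\eps^3)\le4\rho$.
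\end{proof}

Let $f_t$ be the probability that the state at time $t$ is not calm, and $g_t$ the probability that it is stuck.
Apply Proposition~\ref{prop:audit}(ii) from time $t$ and average over the timers.
This gives
\begin{equation}
\label{eq:rec}
f_{t+6L}\le(1-p)f_t+g_t+\eps^3+\PP\big(\text{some timer rings in }[t,t+6L)\big).
\end{equation}
The last term is at most $24kL\rho=p\eps/2$ if $t\ge T/2$, by Lemma~\ref{lem:timer}.
If $d=1$, the same bound holds for every $t$.

\medskip\noindent\textbf{(i).}
Let $T/2\le t\le T$, and suppose the state at time $t$ is stuck.
Either the process became stuck at a time in $[2L,t]$, or all agents slept throughout $[2L,t]$, in which case no timer rang in $[2L,T/2)$.
By Proposition~\ref{prop:audit}(i) and Lemma~\ref{lem:timer}, $g_t\le T\eps^5+\eps^3\le2\eps^3$.
Iterating \eqref{eq:rec} over the last $\lfloor T/(12L)\rfloor$ intervals before $T$ gives
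\[
f_T\le(1-p)^{\lfloor T/(12L)\rfloor}+\frac{3\eps^3}p+\frac\eps2\le\eps ,
\]
because $T/(12L)\ge1/\eps$.
The initial state was arbitrary, so the Markov property at time $t-T$ gives $f_t\le\eps$ for all $t\ge T$.

\medskip\noindent\textbf{(ii).}
For a fresh start, Proposition~\ref{prop:audit}(i) gives $g_t\le\eps^3$ for all $t\le T$.
Iterating \eqref{eq:rec} from time $t\bmod6L$ gives
\[
f_t\le(1-p)^{\lfloor t/(6L)\rfloor}+\frac{2\eps^3}p+\frac\eps2\qquad(t\le T).
\]
This is at most $\eps$ once $t\ge C_k\log^2(1/\eps)$, for $C_k$ large enough.
Later times are covered by (i).

\medskip\noindent\textbf{(iii).}
With probability at least $1-12kL\rho-12L\eps^5\ge1-\eps$, there is no ring and no fault in $[0,12L)$.
By Lemma~\ref{lem:rest}, the agents then sleep on their initial favorites until time $12L$, and the state is calm throughout $[6L,12L]$.
This proves the claim for $t\le12L$, and gives $f_t\le\eps$ on $[6L,12L]$.
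With Proposition~\ref{prop:audit}(i), it also gives $g_t\le\eps+\eps^3$ for $t\le T$.
Iterating \eqref{eq:rec} from a time in $[6L,12L)$ yields $f_t\le4\eps/p$ for $6L\le t\le T$.
Later times are again covered by (i). \qed

\end{document}
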